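# Piecewise-stationary policies for Markov decision models with non-constant discounting

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Under many non-constant discount functions, a finite Markov decision process has an optimal policy that is stationary after some time $N$, but $N$ can be arbitrarily large. We ask how many times the policy must change before it settles. For deterministic models with $S$ states and completely monotone discounting, the worst case is $S^{\Theta(\log S)}$, with an upper bound independent of the rewards, the discount function and $N$. Every summable hyperbolic discount function attains this order, whereas a fixed finite sum of exponentials requires only polynomially many changes. For deterministic models with several discount factors, this structure gives an algorithm whose arithmetic cost is polylogarithmic in $N$. With random transitions the number of changes is unbounded already for five states. Its expectation is bounded for random rewards, under a contraction condition.

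**Keywords:** Markov Decision Processes, Weighted Discounting, Hyperbolic Discounting, Policy Switches, Parametric Shortest Paths

## 1. INTRODUCTION

A planner who discounts at a constant rate can use one decision rule forever. A planner whose rate declines may have to revise it. Suppose that every second period she may pay $c$ in order to receive $1$ a period later. With discount function $f$, this is worthwhile once $f(n+1)/f(n)>c$. If the ratio increases strictly, a suitable $c$ postpones that moment as long as we like. The optimal plan is nevertheless simple, since it changes only once. Thus the time at which a policy settles says little about how complicated the policy is.

The existing theory concentrates on that time. Feinberg and Shwartz [6] proved that a finite sum of discounted criteria admits an optimal policy that is $N$-stationary, that is, stationary from time $N$ on. Carmon and Shwartz [3] extended this to exponentially representable discount functions. They also gave a deterministic model and a decreasing discount function for which no optimal policy ever settles. Bahmani et al. [1] recently obtained a polynomial bound on $N$, and a polynomial algorithm, for finitely many well-separated discount factors. An analogue of $N$-stationarity for risk-sensitive criteria appears in [2]. In [1, 3, 6] the first $N$ decision rules are found one at a time by backward induction.

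We study the structure of these first $N$ steps by counting the changes of decision rule. In deterministic models the count is bounded in terms of the number of states, and we determine its worst case up to a constant in the exponent. No separation of discount factors is needed. Chatterjee and Doyen [5] handle long horizons in deterministic models when $f$ is a step function, using max-plus powers on the intervals where $f$ is constant. Our discount functions have no such intervals.

The order $S^{\Theta(\log S)}$ comes from parametric shortest paths. There the upper bound is due to Gusfield [8] and the lower bound to Carstensen [4]; see also [7, 10]. We use Gusfield's halving argument and Carstensen's theorem. In their setting an entire path is evaluated at one value of the parameter. Here the parameter is time, which advances along a walk of unbounded length, and halving alone gives a bound that grows with $N$. Our main step is to show that walks of length at most $S^2$ already force an optimal trajectory to be stationary over long intervals. It uses the factor-counting argument of Morse and Hedlund [9].

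The model and the results are stated next. Section 2 bounds the number of changes in terms of sign variations and gives the algorithm. Section 3 treats specific classes of discount functions, and Section 4 proves the lower bound. Section 5 deals with random transitions.

### 1.1 Markov Decision Processes

The state space $\mathbf X$ has $S\ge2$ elements. Each action set $\mathbf A(x)$ is nonempty and has at most $A$ elements. Transition probabilities are denoted by $p(y|x,a)$, and the model is *deterministic* if they are all $0$ or $1$. Logarithms are to base $2$.

We maximize $V(x;\pi)=\mathbb E^\pi_x\sum_{n\ge0}u_n(x_n,a_n)$. The general discounted criterion has
$$u_n(x,a)=f(n)\,r(x,a),\qquad \sum_n|f(n)|<\infty, \tag{1}$$
and the weighted discounted criterion has
$$u_n(x,a)=\sum_{k=1}^K\beta_k^n\,r_k(x,a),\qquad 1>\beta_1>\dots>\beta_K>0. \tag{2}$$
As in [3], a policy is *optimal* if it maximizes $V(x;\pi)$ for every initial state $x$.

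Let $V_n(x)$ be the maximal expected reward from time $n$ on, given $x_n=x$. Then $V_n\to0$ and
$$V_n(x)=\max_aQ_n(x,a),\qquad Q_n(x,a)=u_n(x,a)+\sum_yp(y|x,a)V_{n+1}(y).$$
Telescoping gives $V(x;\pi)=V_0(x)-\mathbb E^\pi_x\sum_n\big(V_n(x_n)-Q_n(x_n,a_n)\big)$. Hence a policy is optimal exactly when, from every initial state, it almost surely uses only maximizing actions. It is unconstrained at pairs $(x,n)$ that it never visits. Fix an order on each action set, and let $\sigma$ be the optimal policy that always takes the first maximizer.

**Definition 1.1.** A Markov policy has a *switch* at time $n\geq1$ if its decision rules at times $n-1$ and $n$ differ. For criterion (1), $\Phi_f(S)$ is the supremum, over all deterministic $S$-state models and all rewards, of the least number of switches of an optimal Markov policy.

Adding isolated absorbing states shows that $\Phi_f$ is nondecreasing. Our upper bounds use nonrandomized policies, and our lower bounds hold for randomized ones as well.

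**Definition 1.2.** A function $f$ is *completely monotone* (CM) if $f(n)=\int_{[0,1)}\beta^n\,d\mu(\beta)$ for a finite positive measure $\mu$. It is *exponentially representable* (ER) [3] if $f(n)=\sum_kc_k\beta_k^n$, where $1>\beta_1>\beta_2>\dots>0$ and the series converges absolutely for large $n$. We take all $c_k\neq0$ and allow finite sums.

ER functions with positive coefficients are CM. So are the hyperbolic functions
$$(1+\alpha n)^{-\gamma}=\frac1{\Gamma(\gamma)}\int_0^\infty e^{-\alpha nt}\,t^{\gamma-1}e^{-t}\,dt,\qquad \alpha,\gamma>0,$$
which are summable when $\gamma>1$.

### 1.2 The main results

**Theorem 1.3.** *There are absolute constants $C,c>0$ with the following properties.*

*(i) $\Phi_f(S)\le S^{C\log S}$ for every summable CM function $f$. Under criterion (2), every deterministic model has an optimal policy with at most $A^2(KS)^{C\log S}$ switches.*

*(ii) $\Phi_f(S)\ge S^{c\log S}$ for all large $S$ if $f$ is any summable hyperbolic function. The same holds for a certain ER function with positive coefficients. For each large $S$, it also holds for some sum of two exponentials.*

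*(iii) $\Phi_f(S)<\infty$ for every ER function. If $f$ is a finite sum of exponentials, or the function $(e^{\beta^n}-1)/(e-1)$ of [3, Example 1.3], then $\Phi_f(S)\le C_fS^C$ for a constant $C_f$.*

**Theorem 1.4.** *Consider a deterministic model with criterion (2). Suppose we are given $N$ and a stationary policy $\psi$ that some optimal policy follows from time $N$ on. Then Algorithm 2.6 computes an optimal policy using $A^{O(1)}(KS)^{O(\log S)}\log^2(N+2)$ arithmetic operations and comparisons.*

Such $N$ and $\psi$ are obtained by solving ordinary discounted problems [1, 6]. For rational data, the estimate in [1, Section 4.2] makes $\log N$ polynomial in the input length. The operation count is then quasi-polynomial, however close the discount factors are. It is not a bound on bit complexity, since the numbers $\beta_k^N$ can be long.

For a positive discount function, write $\rho_n=f(n+1)/f(n)$.

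**Theorem 1.5.** *Let $f$ be positive and summable.*

*(i) If $\rho_n$ is strictly increasing, there is a five-state model with one free reward parameter in which the least number of switches of an optimal Markov policy is unbounded as the parameter varies.*

*(ii) In an arbitrary finite model, let $\tau\le1$ be the largest total variation distance between two of the laws $p(\cdot|x,a)$. Assume that all $\rho_n<1$ and that $\theta=\tau\sup_n\rho_n<1$. If the rewards $r(x,a)\in[0,1]$ are drawn independently with densities at most $\kappa$, the expected number of switches of $\sigma$ is at most*
$$\frac{\kappa SA}{(1-\theta)^3}\sum_{n\ge0}|\rho_{n+1}-\rho_n|.$$

By the Cauchy–Schwarz inequality, part (i) applies to every summable CM function whose measure has at least two support points in $(0,1)$. For these functions the sum in part (ii) is at most $1$.

## 2. OPTIMAL POLICIES

In Sections 2–4 the model is deterministic. We view it as a directed multigraph whose edges are the state–action pairs, and we put $L=S^2$.

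A walk $w=e_0\cdots e_{\ell-1}$ started at time $n$ earns $R_n(w)=\sum_{j<\ell}u_{n+j}(e_j)$. In a list of walks with the same length and initial state, the *winner at time $n$* is the lexicographically first maximizer of $R_n$. Let $W_n(x,y,\ell)$ be the winner among all walks of length $\ell$ from $x$ to $y$, if there are any. We call it *canonical* at time $n$. A *regime* is a maximal time interval on which all the maps $n\mapsto W_n(x,y,\ell)$ with $1\le\ell\le L$ are constant.

**Lemma 2.1.** *Every finite segment of a canonical walk, or of a trajectory of $\sigma$, is canonical at the time at which it starts.*

*Proof.* A trajectory of $\sigma$ is the lexicographically first optimal infinite walk from its initial state. In either case, replace a noncanonical segment by the canonical walk with the same endpoints, length and starting time. This increases the total reward, or preserves it and gives a lexicographically earlier walk. Both are impossible. □

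For a real sequence $g$, define its sign variation by
$$v(g)=\sum_{n\ge0}|\operatorname{sgn}g(n+1)-\operatorname{sgn}g(n)|,\qquad \operatorname{sgn}0=0.$$

**Lemma 2.2.** *Let $z\ge1$, and suppose that $n\mapsto R_n(w)-R_n(w')$ has sign variation at most $z$ for all walks $w,w'$ of equal length at most $L$. Then there are at most*
$$S^4B_0\,(2zS^3)^{\lceil 2\log S\rceil} \tag{3}$$
*regimes, where $B_0\le zA^2$. Under criterion (1), also $B_0\le1+v(f)$.*

*Proof.* We follow the halving argument of [8], in the form used in [7] for weights that cross several times. The winner in a fixed list of $k$ walks can change only when a pairwise comparison changes. It therefore has at most $1+z\binom k2\le zk^2$ intervals of constancy.

Let $B_i$ be the largest number of intervals of constancy of a map $n\mapsto W_n(x,y,\ell)$ with $\ell\le\min(2^i,L)$. Then $B_0\le zA^2$. Under (1), $W_n(x,y,1)$ depends on $n$ only through $\operatorname{sgn}f(n)$, so $B_0\le 1+v(f)$.

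For $2\le\ell\le\min(2^{i+1},L)$, write $\ell=\ell_1+\ell_2$ with $1\le\ell_1,\ell_2\le2^i$. By Lemma 2.1, $W_n(x,y,\ell)$ is the winner among the at most $S$ concatenations
$$W_n(x,x',\ell_1)\,W_{n+\ell_1}(x',y,\ell_2),\qquad x'\in\mathbf X.$$
Time splits into at most $2SB_i$ intervals on which this list is fixed. Hence $B_{i+1}\le2zS^3B_i$. Taking the common refinement over the at most $S^4$ triples $(x,y,\ell)$ gives (3). □

A regime may be arbitrarily long, although it is defined through short walks only. The next lemma shows that one decision rule suffices for nearly all of it.

**Lemma 2.3.** *Let $I=[s,t)$, with $t\le\infty$, be contained in a regime and have length at least $3L$. There is a stationary policy $\phi$ that all $S$ trajectories of $\sigma$ follow throughout $J=[s+L,t)$.*

*Proof.* Lemma 2.1 gives the following property.

(∗) Two segments of trajectories of $\sigma$ coincide if they start at times in $I$, have the same length $\ell\le L$, and have the same endpoints.

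Fix one trajectory, with states $x_n$ and edges $e_n$. Let $P(\ell)$ be the number of distinct segments of length $\ell$ that start in $I$, where a segment of length $0$ is a state. Deleting the last edge maps the segments of length $\ell+1$ onto those of length $\ell$. Together with (∗), this gives
$$1\le P(0)\le P(1)\le\dots\le P(L)\le S^2=L.$$
Thus $P(\ell)=P(\ell+1)$ for some $\ell<L$, and for this $\ell$ the deletion map is a bijection. So for $n\in I$, the segment of length $\ell$ at time $n$ determines both $e_n$ and the segment of length $\ell$ at time $n+1$.

Two of the times $s,\dots,s+L$, say $m<m'$, carry the same segment of length $\ell$. By induction, $e_{m+j}=e_{m'+j}$ for all $j\geq0$ with $m'+j<t$. Hence the word $(e_n)_{n\in J}$ has least period $d\le L$. Note that $|J|\ge2L\ge2d$.

We claim that this word runs around a simple cycle. Otherwise $x_i=x_j$ for some $s+L\le i<j<s+L+d$. The segments of length $d$ at times $i$ and $j$ are then closed walks at the same state, so they coincide by (∗). The $d$-periodic extension of the word is therefore invariant under a shift by $j-i<d$, which contradicts the choice of $d$. This proves the claim, and shows that $d\le S$.

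Finally, suppose that the cycles of two trajectories, of lengths $d$ and $d'$, share a state $x$. Each trajectory visits $x$ within the first $S$ times of $J$. Its next $dd'\le L$ steps lie in $J$ and form a closed walk at $x$. These two closed walks coincide by (∗), so both cycles leave $x$ by the same action. The cycles thus define a single decision rule on their states, which we extend arbitrarily to obtain $\phi$. □

**Corollary 2.4.** *If there are $m<\infty$ regimes, some optimal policy has fewer than $3Lm$ switches.*

*Proof.* In each regime of length at least $3L$, replace $\sigma$ by $\phi$ after the first $L$ steps. Elsewhere keep $\sigma$. No trajectory changes, so the new policy is optimal. Every regime splits into at most $3L$ intervals on which its decision rule is constant. □

**Remark 2.5.** The same proofs apply to a finite horizon $N$ with any terminal reward. We intersect the regimes with $[0,N-L]$, so that all segments considered lie within the horizon. The remaining steps add at most $L$ switches. Summability is not needed here, so the bound in Theorem 1.3(i) also holds for $f(n)=1/(1+\alpha n)$, uniformly over finite horizons.

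**Algorithm 2.6.**

1. Form the $N$-step problem whose terminal reward is the value of following $\psi$ from time $N$. From here on, $\sigma$ refers to this problem.
2. Use the recursion in Lemma 2.2 to compute the regimes within $[0,N-L]$ and their canonical walks.
3. For each resulting interval $[s,t)$ of length at least $3L$, merge the steps of $J=[s+L,t)$ into one step. The options in state $x$ are to repeat one of the closed walks $W_s(x,x,d)$, $1\le d\le S$, until $|J|$ edges have been used. A state with no option gets value $-\infty$.
4. Solve the shortened problem by backward induction, breaking ties lexicographically.
5. Output the decision rules used by the $S$ resulting trajectories, with one rule for each merged interval, followed by $\psi$.

*Proof of Theorem 1.4.* By Lemma 2.3, every trajectory of $\sigma$ survives Step 3. It is the lexicographically first optimal walk, so Step 4 returns it. The same lemma shows that Step 5 is well defined. The output is optimal by the assumption on $N$ and $\psi$.

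In Step 2, comparing two walks means finding the sign pattern on $[0,N]$ of a sum $g(n)=\sum_{k\le K}b_k\beta_k^n$. The sequence $g(n+1)-\beta_Kg(n)$ has at most $K-1$ terms, and we find its sign pattern recursively. By Lemma 3.2 below, this pattern has $O(K)$ intervals. On each of them $\beta_K^{-n}g(n)$ is monotone, so two bisections determine the signs of $g$. One evaluation costs $O(K\log(N+2))$ operations by repeated squaring. A comparison therefore costs $O(K^3\log^2(N+2))$.

Lemma 2.2 applies with $z=2K$. Hence the number of comparisons, the bookkeeping and the length of the shortened problem are all $A^{O(1)}(KS)^{O(\log S)}$. The terminal reward requires solving $K$ linear systems, and the reward of a merged option is a sum of at most $KS$ geometric progressions. Two options have a common period $dd'\le L$, so their first $L$ edges settle their lexicographic order. □

## 3. STRUCTURE OF CM AND ER FUNCTIONS

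For a polynomial $q(\beta)=\sum_jq_j\beta^j$, put $q[f](n)=\sum_jq_jf(n+j)$. Let
$$U_k=\{q[f]:\deg q<k\},\qquad z_f(k)=\sup_{g\in U_k}v(g).$$
Under criterion (1), the differences in Lemma 2.2 belong to $U_L$. We bound their sign variation by a discrete form of Rolle's theorem. Write $\Delta h(n)=h(n+1)-h(n)$.

**Lemma 3.1.** *If $\Delta h$ changes sign $m$ times after its zeros are deleted, then $v(h)\le2m+2\le v(\Delta h)+2$.*

*Proof.* The time axis splits into $m+1$ intervals, with shared endpoints, on which $h$ is monotone. Each contributes at most $2$ to $v(h)$. Also $v(\Delta h)\ge2m$. □

**Lemma 3.2.** *A linear combination of $K$ sequences $\beta_k^n$, with $\beta_k>0$, has sign variation at most $2(K-1)$. If $f$ is CM, then $z_f(k)\le2k-1$.*

*Proof.* For $b>0$, put $D_bg(n)=g(n+1)-bg(n)$. Lemma 3.1 applied to $b^{-n}g(n)$ gives $v(g)\le v(D_bg)+2$. Since $D_{\beta_K}$ removes one exponential, the first claim follows by induction.

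Now let $g(n)=q[f](n)=\int\beta^nq(\beta)\,d\mu$, with $q\neq0$ and $\deg q<k$. The operator $D_b$ multiplies the integrand by $\beta-b$. Apply it once for each root of $q$ of odd multiplicity in $(0,1)$. There are at most $k-1$ such roots, and the resulting polynomial does not change sign on $[0,1)$. The resulting sequence therefore never takes opposite signs, and its sign is constant for $n\ge1$. Its sign variation is at most $1$, so $v(g)\le2(k-1)+1$. □

*Proof of Theorem 1.3(i).* For CM functions, take $z=2S^2$ and $B_0\le2$ in (3). Corollary 2.4 gives
$$\Phi_f(S)\le6S^6(4S^5)^{\lceil2\log S\rceil}.$$
For criterion (2), take $z=2K$ and $B_0\le2KA^2$. □

The coefficients of an ER function may change sign infinitely often, so this class needs a different argument. Suppose that $f$ has at least $k$ terms, and let $q_1,\dots,q_k$ be the Lagrange polynomials for the nodes $\beta_1,\dots,\beta_k$. Define
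$$g_i(n)=\frac{q_i[f](n)}{c_i}=\beta_i^n+\frac1{c_i}\sum_{m>k}c_mq_i(\beta_m)\beta_m^n. \tag{4}$$
Then $g_i\in U_k$, and absolute convergence gives $g_i(n)/\beta_i^n\to1$. By interpolation,
$$q[f]=\sum_ic_iq(\beta_i)\,g_i\qquad(\deg q<k). \tag{5}$$
If $f$ has fewer than $k$ terms, (5) holds with $g_i(n)=\beta_i^n$, one for each term.

**Lemma 3.3.** *Let $f$ be ER, and take $k=L$ above. Choose $n_0$ such that, for $n\ge n_0$, $f(n)$ has constant sign and $\frac12\le g_i(n)/\beta_i^n\le2$ for all $i$. Choose $0<\delta\le1$ with $\delta\le\log(\beta_i/\beta_j)$ for all indices $i<j$ in (5). Then*
$$\Phi_f(S)\le S^{O(1)}(n_0+1/\delta).$$

*Proof.* We use an observation due to Goemans (see [12]). For any $h\in\mathbb R^D$, $D\geq2$, the integers $\lfloor\log|\langle y,h\rangle|\rfloor$ take only $O(D\log D)$ values as $y$ ranges over $\{0,\pm1\}^D$ with $\langle y,h\rangle\ne0$. To see this, suppose they take $2m$ values. Select every second value and adjust signs. This gives $m$ vectors whose products with $h$ are positive, each more than twice the next. Their $2^m$ subset sums have distinct products with $h$, so they are distinct points of $\{-m,\dots,m\}^D$. Thus $2^m\le(2m+1)^D$, and $m=O(D\log D)$.

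From time $n_0$ on, $W_n(x,y,1)$ is constant, so canonical walks use a fixed set of at most $S^2$ edges. For two walks of equal length at most $L$ on these edges, (5) gives
$$R_n(w)-R_n(w')=\sum_ib_ig_i(n),\qquad b_i=\langle y,h_i\rangle. \tag{6}$$
Here the coordinates are indexed by the at most $S^4$ pairs of an edge $e$ and a position $j<L$. The vector $y$ is the difference of the incidence vectors of $w$ and $w'$, and $h_i(e,j)=c_ir(e)\beta_i^j$.

Consider the real times $t$ at which $|b_i|\beta_i^t=|b_j|\beta_j^t\ne0$ for some $i<j$ and some such pair of walks. By the observation, they lie in $S^{O(1)}$ intervals of length at most $2/\delta$. Extend each interval by $1+\log(4L)/\delta$ in both directions, and let $n\ge n_0$ lie outside all of them.

Throughout $[n,n+1]$, any two nonzero quantities $|b_i|\beta_i^t$ belonging to the same pair of walks differ by a factor of more than $4L$. Unless all $b_i$ vanish, the same quantity is therefore largest at $n$ and at $n+1$. By the choice of $n_0$, its term determines the sign of (6) at both times. Thus all comparisons agree at $n$ and $n+1$, and these times lie in one regime. There are consequently at most $n_0+S^{O(1)}/\delta$ regimes, and Corollary 2.4 applies. □

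*Proof of Theorem 1.3(iii).* The numbers $n_0$ and $\delta$ depend only on $f$ and $S$, which proves finiteness. For a finite sum they can be chosen independently of $S$.

For $(e^{\beta^n}-1)/(e-1)$ we have $\beta_m=\beta^m$ and $c_m=1/((e-1)m!)$, so $\delta$ is again independent of $S$. For $i\le L<m$,
$$|q_i(\beta_m)|\le\prod_{j\le L,\ j\ne i}\frac{\beta_j}{|\beta_i-\beta_j|}\le(1-\beta)^{-L}.$$
Also $\sum_{m>L}c_m\le c_i$. By (4), $|g_i(n)/\beta_i^n-1|\le(1-\beta)^{-L}\beta^n$, so we may take $n_0=O_\beta(L)$. □

**Remark 3.4.** Bounded sign variation is also necessary. For any summable $f$, all $\Phi_f(S)$ are finite if and only if all $z_f(k)$ are finite. Sufficiency was proved in Section 2. For necessity, let $g\in U_k$, and join two cycles of length $k+1$ at one state. Give one cycle zero rewards. Since $\Delta g\in U_{k+1}$, we can make the other earn $\Delta g(n)$ when entered at time $n$. For every $n$, some initial state brings the process to the junction at time $n$ under every policy. Each sign change of $\Delta g$ therefore forces a switch, and Lemma 3.1 gives $\Phi_f(2k+1)\ge z_f(k)/2-1$.

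## 4. DETERMINISTIC MODELS WITH MANY SWITCHES

We use the following result of Carstensen [4]. Further proofs are in [10] and [7, Theorem 1].

**Theorem 4.1.** *For every large $\nu$ there is a simple acyclic digraph with $\nu$ vertices, a source, a sink and edge weights $a_e+\lambda b_e$, such that the maximal weight of a source–sink path, as a function of $\lambda\in\mathbb R$, has $m=\nu^{\Omega(\log\nu)}$ linear pieces.*

Add a loop of weight zero at the sink and unfold the graph for $\nu$ steps. Keep only the edges on paths from the first copy of the source to the last copy of the sink. The resulting graph $G_\nu$ has the same weight function and at most $\nu^3$ edges, arranged in layers $0,\dots,\nu-1$.

Choose $\lambda_1,\dots,\lambda_m$ in the interiors of the $m$ pieces. After an affine change of parameter, they all lie in $(1,2)$. The weight of a path that is optimal at $\lambda_i$ agrees with the maximum on the whole $i$th piece. Hence no path is optimal at two of these points.

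**Lemma 4.2.** *There is $\eta>0$, depending only on $G_\nu$ and the $\lambda_i$, with the following property. Let $g,g'\in U_k$ and $\beta>0$. Suppose that for each $i$ there is a multiple $t_i\geq0$ of $k\nu$ such that $g(t_i)>0$ and*
$$\left|\frac{g(t_i+kj)}{\beta^{kj}g(t_i)}-1\right|<\eta,\qquad\left|\frac{g'(t_i+kj)}{\beta^{kj}g(t_i)}-\lambda_i\right|<\eta\qquad(0\le j<\nu). \tag{7}$$
*Then $\Phi_f(k\nu^3)\ge(m-1)/2$.*

*Proof.* Identify the sink of $G_\nu$ with its source, and replace each edge by a path of $k$ steps. The resulting model has at most $k\nu^3$ states. For an edge $e$ in layer $j$, choose the $k$ rewards so that its path earns
$$\beta^{-kj}\big(a_eg(n)+b_eg'(n)\big)$$
when entered at time $n$. This is possible because $g,g'\in U_k$.

Started at the source, the process returns there every $k\nu$ steps under every policy. An optimal policy must therefore take a best path, almost surely, in every round. In the round starting at $t_i$, the reward of a path divided by $g(t_i)$ is within $\eta\sum_e(|a_e|+|b_e|)$ of its weight at $\lambda_i$. For small $\eta$, only paths optimal at $\lambda_i$ can be best in this round.

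These $m$ rounds are therefore distinct. List them chronologically. A policy with no switch from the start of one listed round to the end of the next would induce the same distribution on paths in both, which is impossible. So each of these $m-1$ spans contains a switch, and a switch lies in at most two spans. □

*Proof of Theorem 1.3(ii).* First let $f(n)=(1+\alpha n)^{-\gamma}$. Take $k=2$, $\beta=1$, $g=f$ and $g'=-\Lambda\,\Delta f$, where $\Lambda$ is large. Let $t_i$ be a multiple of $2\nu$ nearest to $\gamma\Lambda/\lambda_i$. As $n\to\infty$,
$$f(n+j)/f(n)\to1\quad\text{for fixed }j,\qquad -n\,\Delta f(n)/f(n)\to\gamma.$$
Hence (7) holds for large $\Lambda$, and $\Phi_f(2\nu^3)\ge(m-1)/2$.

Next let $f$ be ER with at least $k\ge2$ terms, and suppose that $\xi=\beta_k/\beta_{k-1}$ satisfies
$$2(1-\xi^{2k\nu})<\eta. \tag{8}$$
With the functions (4), take $\beta=\beta_{k-1}$, $g=g_{k-1}$ and $g'=\Lambda g_k$. Let $t_i$ be the least multiple of $k\nu$ with $\Lambda\xi^{t_i}\le\lambda_i$. As $\Lambda\to\infty$ we have $t_i\to\infty$, so the first ratio in (7) tends to $1$. The second is $(1+o(1))\Lambda\xi^{t_i+kj}$, where
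$$\lambda_i\xi^{2k\nu}\le\Lambda\xi^{t_i+kj}\le\lambda_i.$$
By (8), condition (7) holds for large $\Lambda$.

With $k=2$, this gives $\Phi_f(2\nu^3)\ge(m-1)/2$ for $f(n)=\beta_1^n+\beta_2^n$, whenever $\beta_2$ is close enough to $\beta_1$. To obtain one function for all sizes, choose $\beta_\nu<\beta_{\nu-1}$ successively so that (8) holds with $k=\nu$ for every large $\nu$. Then $f(n)=\sum_\nu2^{-\nu}\beta_\nu^n$ is ER and satisfies $\Phi_f(\nu^4)\ge(m-1)/2$ for all large $\nu$.

Since $m=\nu^{\Omega(\log\nu)}$ and $\Phi_f$ is nondecreasing, all three claims follow. □

## 5. MODELS WITH RANDOM TRANSITIONS

With random transitions, a single change of behavior at time $N$ can force a number of earlier switches proportional to $N$.

*Proof of Theorem 1.5(i).* The states are $o,0,1,2$ and $1'$.

- From $j\in\mathbb Z/3\mathbb Z$, the default action stays at $j$ with probability $1/4$ and moves to $j+1$ with probability $3/4$. Call this transition matrix $P$.
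- State $1'$ has the same transitions as state $1$ and pays $4/3$.
- State $0$ has a second action, which pays $-c$ and leads to $1'$ where the default action would lead to $1$.
- State $o$ has actions $1$ and $2$. Action $j$ stays at $o$ or moves to $j$, with probability $1/2$ each.

All other rewards are zero.

Using the second action in state $0$ at time $n$ adds $g(n)=f(n+1)-cf(n)$ to the expected reward. It does not affect the motion on $\mathbb Z/3\mathbb Z$ when $1'$ is identified with $1$. Consequently
$$V_n(j)=\sum_{m\ge0}P^m(j,0)\max\{g(n+m),0\},\qquad j=0,1,2.$$
Fix $N\geq1$ and take $\rho_{N-1}<c<\rho_N$, so that $g(n)>0$ exactly when $n\ge N$. Put
$$\omega=e^{2\pi\mathrm i/3},\qquad\zeta=\frac{1+3\omega}4=\frac{-1+3\sqrt3\,\mathrm i}8.$$
Then $P^m(j,0)=\frac13\big(1+2\operatorname{Re}(\omega^j\zeta^m)\big)$, and for $n\le N$,
$$V_n(1)-V_n(2)=-\frac2{\sqrt3}\operatorname{Im}\big(\zeta^{N-n}Z\big),\qquad Z=\sum_{m\ge0}\zeta^mg(N+m). \tag{9}$$
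With $Y=\sum_{m\geq0}\zeta^mf(N+m+1)$, we have $Z=Y-c\,(f(N)+\zeta Y)$. Since $f(N)>0$, this vanishes for at most one $c$. Choose $c$ so that $Z\ne0$.

The angle $\vartheta=\arg\zeta$ lies in $(\pi/2,\pi)$. Three consecutive numbers $\zeta^mZ$ have angular gaps $\vartheta$, $\vartheta$ and $2\pi-2\vartheta$, all less than $\pi$. They therefore lie in no closed half-plane bounded by a line through the origin. So (9) takes both a positive and a negative value among any three consecutive times up to $N$.

Started at $o$, the process is still there at time $n$ with probability $2^{-n}$. Whenever $V_{n+1}(1)-V_{n+1}(2)$ is nonzero, its sign forces the action at $(o,n)$. Every optimal Markov policy thus has at least $\lfloor(N-1)/2\rfloor$ switches. □

The forced actions follow an irrational rotation: $2\cos2\vartheta=-13/7$ is not an algebraic integer, so $\vartheta/\pi$ is irrational. The example relies on exact ties among the rewards, which random rewards remove.

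*Proof of Theorem 1.5(ii).* Write $\operatorname{sp}(h)=\max h-\min h$ and $H=1/(1-\theta)$. Call $r(x,a)+\sum_yp(y|x,a)h(y)$ the *score* of $(x,a)$ under $h$, and let $Th(x)$ be the largest score at $x$. The averages of $h$ under two transition laws differ by at most $\tau\operatorname{sp}(h)$. Hence
$$\operatorname{sp}(Th)\le1+\tau\operatorname{sp}(h),\qquad\operatorname{sp}(Th-Th')\le\tau\operatorname{sp}(h-h').$$
Put $h_m=V_{m+1}/f(m)$. Then $h_m=\rho_mTh_{m+1}$, and at time $m$ the policy $\sigma$ maximizes the score under $h_m$.

Fix $n$. We compare with the model discounted by the constant factor $\beta=\rho_n$. Let $V^\beta$ be its value function and $h=\beta V^\beta$. Then $h=\beta Th$, so $\operatorname{sp}(Th)\le H$. For $d_m=\operatorname{sp}(h_m-h)$ we obtain
$$d_m\le\tau\rho_md_{m+1}+H|\rho_m-\rho_n|.$$
We may iterate this inequality, since $f(m)d_m\to0$. The result is
$$\max(d_n,d_{n+1})\le\delta_n:=H\sum_{j\ge0}\theta^j|\rho_{n+1+j}-\rho_n|.$$
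Thus $\sigma$ has no switch at time $n+1$ if, under $h$, the best action in every state beats all the others by more than $\delta_n$.

We bound the probability that this fails by the isolation argument of [11]. On failure there is a pair $(x,a)$ whose score is within $\delta_n$ of the maximum, while another action at $x$ attains the maximum. Deleting $(x,a)$ then leaves $V^\beta$ unchanged. Let $V'$ be the $\beta$-discounted value function of the model without $(x,a)$. It follows that
$$0\le V'(x)-\beta\sum_yp(y|x,a)V'(y)-r(x,a)\le\delta_n.$$
For a fixed pair, $V'$ is independent of $r(x,a)$, so this event has probability at most $\kappa\delta_n$. A switch at time $n+1$ therefore has probability at most $\kappa SA\,\delta_n$. Finally,
$$\sum_n\delta_n\le H\sum_{j\ge0}(j+1)\theta^j\sum_n|\rho_{n+1}-\rho_n|=H^3\sum_n|\rho_{n+1}-\rho_n|.\qquad\square$$
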